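\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sle}{\le_{\mathrm{sos}}}
\newcommand{\tnorm}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1 \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\ta}{\mathcal{A}}
\newcommand{\te}{\mathcal{E}}
\newcommand{\tf}{\mathcal{F}}
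\newcommand{\tT}{\mathcal{T}}
\newcommand{\tw}{\mathcal{W}}
\newcommand{\tx}{\mathcal{X}}
\newcommand{\ty}{\mathcal{Y}}
\newcommand{\one}{\bm{1}}
\allowdisplaybreaks

\title{An $n^{(m-2)/4+\eps}$ Approximation of Tensor Nuclear and Spectral Norms,\\ with an Application to Exact Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the nuclear norm and the spectral norm of an $m$-th order tensor of dimension $n$ can be approximated in polynomial time. The best published ratio for arbitrary tensors is $n^{(m-2)/2}$ up to logarithmic factors, whereas random tensors allow about $n^{(m-2)/4}$. We show that random tensors are the hardest case. For every $\eps>0$, a sum-of-squares relaxation of constant degree approximates both norms of every real tensor within a factor $n^{(m-2)/4+\eps}$. The exponent is optimal for the spectral norm under the hypergraphic planted clique conjecture. As an application, we obtain a polynomial-size semidefinite program that exactly partitions high-order planted models under deterministic conditions on the noise.
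\end{abstract}

\section{Introduction}

A \emph{high-order planted model} hides clusters in a hypergraph by making hyperedges more likely inside a cluster than elsewhere. Its adjacency tensor is a low-rank tensor plus noise. For ordinary graphs, the clusters can be recovered by a convex program with a matrix nuclear norm constraint \citep{chen2016}. \citet{ke2020} proposed the analogous program for hypergraphs, with the tensor nuclear norm as the constraint. Its attraction is that the noise is measured in the tensor spectral norm, which can be much smaller than the norm of any matrix unfolding.

Convexity does not make this program efficient. Once the order $m$ is at least $3$, both tensor norms are NP-hard to compute \citep{hillar2013,friedland2018}. An efficient version has to use a tractable substitute for the nuclear norm, and its tolerance to noise then shrinks by the approximation ratio of the substitute. The same difficulty arises in tensor completion and denoising. We therefore ask for the best ratio that polynomial time allows.

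Two exponents compete for the answer. Fixing $m-2$ of the arguments and solving the remaining matrix problem gives the ratio $n^{(m-2)/2}$. On tensors with independent random entries, semidefinite relaxations do much better and reach about $n^{(m-2)/4}$. The proofs of the second bound depend on randomness, so they leave open whether structured tensors are harder.

In this paper we show that the second exponent holds for every tensor. The main step concerns a random vector $h\in\R^n$, or more generally a vector under a pseudo-expectation. Suppose that every quadratic form $h^\top Bh$ with $\fro{B}\le1$ has bounded moments up to a large constant order. We prove that the inner product of two independent copies of $h$ then has moments of size $n^{\eps}$, as it would for a Gaussian vector with this property. The proof rests on an exact multiplicativity theorem for tensor powers of positive semidefinite matrices. We apply the moment bound to the gradients of the given multilinear form, and this improves any exponent larger than $(m-2)/4$.

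\textbf{Related Works.} For the spectral norm, \citet{he2010} obtained the ratio $O(n^{(m-2)/2})$, and \citet{so2011} improved it to $O((n/\log n)^{(m-2)/2})$. \citet{he2023} reached the latter ratio for the nuclear norm. The closest work to ours is that of \citet{bhattiprolu2017}. They showed that sum-of-squares of degree $D$ has ratio $O((n/D)^{(m-2)/2})$ in general, and $O((n/D)^{(m-2)/4})$ when all entries are nonnegative. See also \citet{hsieh2024} for cubic forms. \citet{hopkins2026} gave polynomial improvements for the special forms that define matrix $2\to q$ norms. For random tensors, upper and lower bounds with exponent $(m-2)/4$ were proved by \citet{hopkins2015}, \citet{bgl2017} and \citet{hopkins2017}. Computational lower bounds on the ratio are studied by \citet{tang2026}. Sum-of-squares versions of the nuclear norm were used for tensor completion from random samples by \citet{barak2016} and \citet{potechin2017}.

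Several of our tools have known antecedents. Lemma \ref{lem:product} removes correlations by conditioning \citep{raghavendra2012}, in the quantum form developed by \citet{brandao2016}. The doubling steps in Lemmas \ref{lem:mult} and \ref{lem:increment} are in the spirit of reflection positivity \citep{frohlich1978}. Tensor spectral norms are not multiplicative \citep{hayden2008}, although a weak form of multiplicativity holds for random instances \citep{montanaro2013}. Lemma \ref{lem:mult} can be read as a spectral norm analogue of the two-copy additivity conjecture of \citet{hastings2009}. The proof of Theorem \ref{thm:partition} follows the outline of \citet{chen2016} and \citet{ke2020}, with a sum-of-squares certificate in place of the subgradient bound of \citet{yuan2017}.

\textbf{Summary of our contributions.}
\begin{itemize}
\item We approximate the spectral and nuclear norms of arbitrary real tensors within $n^{(m-2)/4+\eps}$ in polynomial time. This halves the best published exponent and matches the lower bound given by planted hypercliques.
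\item We give a polynomial-size relaxation of the nuclear norm program for exact partitioning. Its guarantee is deterministic, so the noise may have arbitrary dependencies.
\end{itemize}

\section{Preliminaries}
\subsection{Notations}

The order $m\ge3$ is fixed, $n\ge2$, and $[n]=\{1,\dots,n\}$. Tensors are written in calligraphic font, and their index positions are called \emph{legs}. We write $\one$ for the all-one vector and $\Id$ for the identity matrix. The Euclidean norm of a vector is $\|\cdot\|$, and the entrywise Euclidean norm of a matrix or tensor is $\fro{\cdot}$. The entrywise $L_1$ and $L_\infty$ norms are $\tnorm{\cdot}_1$ and $\tnorm{\cdot}_\infty$. We abbreviate positive semidefinite as PSD and write $\preceq$ for the PSD order.

For $\tT\in(\R^n)^{\otimes m}$ and $x=(x_1,\dots,x_m)$ with $x_j\in\R^n$, let $\tT(x)=\langle\tT,x_1\otimes\dots\otimes x_m\rangle$. The gradient of this form in $x_j$ is $\nabla_j\tT(x)$. The \emph{spectral norm} and the \emph{nuclear norm} are
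\[
\tnorm{\tT}:=\max_{\|x_1\|,\dots,\|x_m\|\le1}\tT(x)\,,\qquad
\tnorm{\ty}_*:=\max_{\tnorm{\tT}\le1}\langle\tT,\ty\rangle\,.
\]
For symmetric tensors these agree with the definitions through symmetric rank-one tensors \citep{friedland2018}. If $\tf$ has $d$ legs and $h$ is a single vector, we write $\tf[h]=\langle\tf,h^{\otimes d}\rangle$.

A \emph{density matrix} is a complex PSD matrix of trace one. If $\omega$ is a density matrix on $(\Cx^n)^{\otimes L}$ and $I\subseteq[L]$, then $\omega_I$ is its marginal (partial trace) on the factors in $I$. We write $\Ent$ and $\MI$ for von Neumann entropy and mutual information, with natural logarithms. We use the chain rule, strong subadditivity, data processing and Pinsker's inequality \citep{wilde2017}. We also use the theorem of \citet{alicki2004}: conditional entropy $\Ent(X\mid Y)$ is continuous in trace norm, with a modulus that depends only on the dimension of $X$.

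\subsection{High-order Planted Models}

\begin{definition}[\citealp{ke2020}]
In the model $\mathcal{M}(n,m,r,k,p,q)$, with $0\le q<p\le1$, there are $r$ disjoint clusters of size $k$ in $[n]$. Their indicator vectors are $y_1,\dots,y_r$, and the agreement tensor is $\ty^*=\sum_iy_i^{\otimes m}$. One observes a symmetric tensor $\ta$ whose entries are independent Bernoulli variables up to symmetry, with $\E\ta=q\one^{\otimes m}+(p-q)\ty^*$.
\end{definition}

\emph{Exact partitioning} means computing $\ty^*$ from $\ta$. Let $P=\frac1k\sum_iy_iy_i^\top$ be the orthogonal projection onto the span of the indicators, and let $P^\perp=\Id-P$.

\subsection{Sum-of-Squares Relaxations}

For even $D\ge m$, let $K_D$ be the closed convex cone generated by the polynomials
\[
f(x)^2\prod_{j\in S}\bigl(1-\|x_j\|^2\bigr)\,,\qquad S\subseteq[m]\,,
\]
that have degree at most $D$. A \emph{pseudo-expectation of degree $D$} is a linear functional $\pE$ on polynomials of degree at most $D$ that is nonnegative on $K_D$ and has $\pE1=1$.

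\begin{definition}
The relaxed spectral norm is $\tnorm{\tT}_D:=\max\pE\,\tT(x)$, where the maximum is over pseudo-expectations of degree $D$. Its dual norm is denoted by $\tnorm{\cdot}_{*,D}$. The unit ball of the dual norm consists of the tensors $\pE[x_1\otimes\dots\otimes x_m]$.
\end{definition}

Both norms are given by semidefinite programs of size $n^{O(D)}$. For fixed $D$, the ellipsoid method evaluates them to any prescribed accuracy in polynomial time \citep{gls1988}.

We write $f\sle g$ if $g-f\in K_D$ for some $D$ that depends only on $m$ and on fixed accuracy parameters. In particular, $D$ never depends on $n$ or on the tensors and matrices involved. A vector $w$ of polynomials is \emph{bounded} if $\|w\|^2\sle1$. We use the following standard facts.
\begin{enumerate}
\item[(F1)] Products of elements of $K_D$ and $K_{D'}$ lie in $K_{D+D'}$. Hence substituting bounded vectors for $x_1,\dots,x_m$ preserves $\sle$. Also, if $0\sle f_i\sle1$ for a bounded number of polynomials, then $\prod_if_i\sle1$ by telescoping.
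\item[(F2)] We have $1\pm\mu\in K_D$ for every monomial $\mu$ of degree at most $D$. Indeed, telescoping gives $1-\mu_1^2\in K_D$ when $\deg\mu_1\le D/2$, and $2\pm2\mu_1\mu_2=(\mu_1\pm\mu_2)^2+(1-\mu_1^2)+(1-\mu_2^2)$.
\item[(F3)] A polynomial $f$ of degree at most $D$ lies in $K_D$ if and only if $\pE f\ge0$ for all pseudo-expectations of degree $D$. This is the separation theorem, since (F2) allows a separating functional to be normalized.
\item[(F4)] Within the available degree, $(\pE\langle v,w\rangle)^2\le\pE\|v\|^2\,\pE\|w\|^2$. The same holds for the product functional $\pE_2=\pE\otimes\pE$ on two independent copies $x,x'$, because its moment matrix is a Kronecker product of PSD matrices.
\end{enumerate}

\section{Efficient Approximation and Exact Partitioning}

Algorithm \ref{alg} is the program of \citet{ke2020} with the relaxed norm in the first constraint. It is a semidefinite program of polynomial size.

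\begin{algorithm}[h]
\caption{Exact Partitioning with a Relaxed Nuclear Norm}\label{alg}
\textbf{Input:} tensor $\ta$, parameters $r,k$, degree $D$\\
\textbf{Output:} estimated agreement tensor $\ty$
\begin{equation}\label{eq:program}
\max_{\ty}\ \langle\ta,\ty\rangle\quad\text{subject to}\quad
\tnorm{\ty}_{*,D}\le rk^{m/2},\quad
\langle\one^{\otimes m},\ty\rangle=rk^m,\quad
0\le\ty\le1\,.
\end{equation}
\end{algorithm}

Our main theorem bounds the loss caused by the relaxation.

\begin{theorem}\label{thm:main}
For every $m\ge3$ and $\eps>0$ there are $D$ and $n_0$ such that, for all $n\ge n_0$ and all $\tT\in(\R^n)^{\otimes m}$,
\[
\tnorm{\tT}\le\tnorm{\tT}_D\le n^{\frac{m-2}4+\eps}\,\tnorm{\tT}\,,\qquad
\tnorm{\tT}_{*,D}\le\tnorm{\tT}_*\le n^{\frac{m-2}4+\eps}\,\tnorm{\tT}_{*,D}\,.
\]
In particular, both norms can be approximated within $O(n^{(m-2)/4+\eps})$ in deterministic polynomial time.
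\end{theorem}

\begin{theorem}\label{thm:partition}
For every $m\ge3$ and $\eps>0$ there are $D$ and $n_0$ such that the following holds for $n\ge n_0$. Let $\ta=q\one^{\otimes m}+(p-q)\ty^*+\te$, where $p>q$ and $\te$ is any symmetric tensor with
\begin{equation}\label{eq:noise}
\tnorm{\te}\le\frac{(p-q)\,k^{m/2}}{n^{(m-2)/4+\eps}}\,,\qquad
\tnorm{(\Id\otimes P^{\otimes(m-1)})\te}_\infty\le\frac{p-q}{8m}\,.
\end{equation}
Then $\ty^*$ is the unique optimal solution of \eqref{eq:program}.
\end{theorem}

\textbf{Remark on optimality.} The hypergraphic planted clique conjecture \citep{zhang2018,luo2022} states that, for every $\eta>0$, no polynomial-time test detects a clique of size $k=n^{1/2-\eta}$ planted in a uniformly random $m$-uniform hypergraph. Give the entry $+1$ to hyperedges, $-1$ to non-edges, and $0$ to tuples with a repeated index. Without the clique, this tensor has spectral norm $O(\sqrt n)$ with high probability, by Hoeffding's inequality and a net. With the clique, its norm is at least $(1-o(1))k^{m/2}$. So under the conjecture, no exponent smaller than $(m-2)/4$ is possible for the spectral norm. By duality, the same applies to any relaxation of the nuclear norm ball over which one can optimize in polynomial time.

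\textbf{Remark on rates.} In the model $\mathcal{M}(n,m,r,k,p,q)$, Hoeffding's inequality bounds the two left-hand sides of \eqref{eq:noise} by $O(\sqrt n)$ and $O(\sqrt{\log n/k^{m-1}})$ with high probability. Algorithm \ref{alg} therefore succeeds when $(p-q)^2\ge n^{m/2+3\eps}/k^m$. For constant $p-q$ this allows $k=n^{1/2+\eta}$ for any $\eta>0$. Such cluster sizes are already known to be tractable for independent noise \citep{luo2022}. Theorem \ref{thm:partition} reaches them for all noise obeying the same two bounds. With the ratio $n^{(m-2)/2}$, the same argument would need $k\ge n^{1-1/m}$.

\subsection{Technical Lemmas}

The first two lemmas prove the multiplicativity theorem. In them, $n$ is fixed and the number $L$ of tensor factors is arbitrarily large. The resulting identity is exact, so the dependence of the constants on $n$ costs nothing later.

\begin{lemma}\label{lem:product}
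For every $n$ and $\eta>0$ there is $\theta=\theta(n,\eta)>0$ with the following property. For every $L\ge1$ and every density matrix $\omega$ on $(\Cx^n)^{\otimes L}$, there are a set $I\subseteq[L]$ with $|I|\ge\theta L$ and a product density matrix $\sigma=\bigotimes_{l\in I}\sigma_l$ such that
\[
\tr\bigl(\omega_I^{1/2}\sigma^{1/2}\bigr)\ge e^{-2\eta|I|}\,.
\]
\end{lemma}

\begin{proof}
Fix a measurement on $\Cx^n$ with $n^2$ outcomes whose operators span all Hermitian matrices. Let $Z_l$ be its outcome on factor $l$, and let $Z_J=(Z_l)_{l\in J}$. There is a constant $K=K(n,\eta)\ge1$ such that, for every joint state of one factor $l$ and any other system $Q$,
\begin{equation}\label{eq:measured}
\MI(l;Q)\le\eta+K\,\MI(Z_l;Q)\,.
\end{equation}
To see this, note that the measurement has a linear left inverse acting on $l$ alone. By Pinsker's inequality, the state is thus within trace distance $O_n(\sqrt{\MI(Z_l;Q)})$ of the product of its two marginals. The Alicki--Fannes theorem gives $\MI(l;Q)\le\eta$ whenever $\MI(Z_l;Q)$ is below a threshold depending on $n$ and $\eta$. Above the threshold, use $\MI(l;Q)\le2\log n$.

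Set
\[
K_1=\Bigl\lceil\frac{K\log n}{\eta}\Bigr\rceil,\quad
K_2=\Bigl\lceil\frac{2K_1\log n}{\eta}\Bigr\rceil,\quad
\Gamma=K_1+K_2,\quad
N=\Bigl\lceil\frac{2\log n}{\eta}\Bigr\rceil,\quad
\theta=\frac{1}{2\Gamma^{N+1}}\,.
\]
If $L<\Gamma^{N+1}$, a single factor serves as $I$. Otherwise let $b_0=\lfloor L/\Gamma^{N+1}\rfloor\ge\theta L$. Below, all factors and sets of factors are disjoint and uniformly random with the stated sizes. For $|J|=j$, define
\[
s(j)=\E\,\Ent(l\mid J)\,,\qquad c(j)=\E\,\Ent(l\mid Z_J)\,.
\]
Both functions are nonincreasing, and $|s(j)|\le\log n$. Hence some $b\in\{b_0,\Gamma b_0,\dots,\Gamma^{N-1}b_0\}$ satisfies $s(b)-s(\Gamma b)\le\eta$.

Let $|Q|=b$. Any classical variable has mutual information at most $b\log n$ with $Q$. By the chain rule, there is $j<K_1b$ such that $\E\,\MI(Z_l;Q\mid Z_J)\le\eta/K$ when $|J|=j$. Applying \eqref{eq:measured} after each outcome of $Z_J$ gives
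\[
c(K_1b)\le c(j)=\E\,\Ent(l\mid Q,Z_J)+\E\,\MI(l;Q\mid Z_J)\le s(b)+2\eta\,.
\]

Now take $|J|=K_1b$ and $|I|=K_2b\ge\theta L$. Data processing and the chain rule give $\E\,\Ent(I\mid Z_J)\ge\E\,\Ent(I\mid J)\ge|I|\,s(\Gamma b)$. We can therefore fix $I$ and $J$ with
\begin{equation}\label{eq:totalcorr}
\sum_{l\in I}\Ent(l\mid Z_J)-\Ent(I\mid Z_J)\le3\eta|I|\,.
\end{equation}
For an outcome $z$ of $Z_J$, let $\pi_z$ be its probability and $\omega^z$ the resulting state on $I$. Let $\sigma^z$ be the product of the one-factor marginals of $\omega^z$, and let $d_z=\tr\omega^z(\log\omega^z-\log\sigma^z)$. The left-hand side of \eqref{eq:totalcorr} is $\sum_z\pi_zd_z$. Moreover $\Ent(Z_J)\le2|J|\log n\le\eta|I|$. So some $z$ has $d_z+\log(1/\pi_z)\le4\eta|I|$.

Expanding in the two eigenbases and applying Jensen's inequality gives $\tr((\omega^z)^{1/2}(\sigma^z)^{1/2})\ge e^{-d_z/2}$. Since $\omega_I\succeq\pi_z\omega^z$ and the square root is operator monotone,
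\[
\tr\bigl(\omega_I^{1/2}(\sigma^z)^{1/2}\bigr)\ge\sqrt{\pi_z}\,e^{-d_z/2}\ge e^{-2\eta|I|}\,.\qedhere
\]
\end{proof}

For a real PSD matrix $R$ on $(\R^n)^{\otimes t}$, define
\[
\nu(R):=\max\bigl\{\tr\bigl(R\,(B_1\otimes\dots\otimes B_t)\bigr):\ B_i\in\Cx^{n\times n}\text{ PSD},\ \fro{B_i}\le1\bigr\}\,.
\]
The matrix $R^{\otimes L}$ acts on $tL$ factors. We arrange them in an $L\times t$ array, so that the $i$-th \emph{column} consists of the $i$-th factor of every copy of $R$.

\begin{lemma}\label{lem:mult}
Let $B_1,\dots,B_t$ be complex matrices, with $B_i$ acting on the $i$-th column. Then
\[
\bigl|\tr\bigl(R^{\otimes L}(B_1\otimes\dots\otimes B_t)\bigr)\bigr|\le\nu(R)^L\prod_{i=1}^t\fro{B_i}\,.
\]
\end{lemma}

\begin{proof}
Assume $R\ne0$. Write $\Lambda_L(B)$ for the trace, and let $\nu_L$ be the maximum of $|\Lambda_L(B)|$ subject to $\fro{B_i}=1$ for all $i$. By the polar decomposition, $B_i=X_iY_i$ with $\fro{X_iX_i^*}=\fro{Y_i^*Y_i}=1$. For $X=\bigotimes_iX_i$ and $Y=\bigotimes_iY_i$, the inequality $|\tr(RXY)|^2\le\tr(RXX^*)\tr(RY^*Y)$ shows that $\nu_1=\nu(R)$. The sequence $\nu_L$ is supermultiplicative and $\nu_L\le\fro{R}^L$. Hence $\lambda=\lim_L\nu_L^{1/L}$ exists, and $\nu_L\le\lambda^L$ for all $L$. It suffices to show $\lambda\le\nu_1$.

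\emph{A doubling inequality.} Regard $B_i$ as a tensor with $L$ left legs and $L$ right legs. For $I\subseteq[L]$, let $B_i^I$ be its unfolding whose first index consists of the left legs in $I$, and whose second index consists of the other $2L-|I|$ legs. We call the density matrix $\sigma_i=B_i^I(B_i^I)^*$ the marginal of $B_i$ on $I$. We claim that, if every $\sigma_i$ is a product over $l\in I$, then
\begin{equation}\label{eq:doubling}
|\Lambda_L(B)|^2\le\nu_1^{|I|}\,\nu_{2L-|I|}\,.
\end{equation}
Write $B_i^I=\sigma_i^{1/2}V_i$ with $V_iV_i^*=\Id$, and now put $X_i=\sigma_i^{1/4}$ and $Y_i=\sigma_i^{1/4}V_i$. The corresponding unfolding of $R^{\otimes L}$ is $R^{\otimes|I|}\otimes v^\top$, where $v$ is the vectorization of $R^{\otimes(L-|I|)}$. With $S=(R^{\otimes|I|})^{1/2}$, we have $\Lambda_L(B)=\tr(SX\,Y(S\otimes v))$. The Cauchy--Schwarz inequality gives
\[
|\Lambda_L(B)|^2\le\tr\Bigl(R^{\otimes|I|}\bigotimes_i\sigma_i^{1/2}\Bigr)\cdot\tr\Bigl(\bigl(R^{\otimes|I|}\otimes vv^\top\bigr)\bigotimes_iY_i^*Y_i\Bigr)\,.
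\]
The first factor splits over $l\in I$, so it is at most $\nu_1^{|I|}$. Each entry of $R^{\otimes|I|}\otimes vv^\top$ is a product of $2L-|I|$ entries of $R$. The second factor therefore equals $\Lambda_{2L-|I|}(B')$, where $B_i'$ is obtained from $Y_i^*Y_i$ by permuting legs. Since $\fro{Y_i^*Y_i}=1$, this proves \eqref{eq:doubling}.

\emph{Making the marginals products.} Fix $\eta>0$. Define $\eta_t=\eta$ and $\eta_{i-1}=\eta_i\,\theta(n,\eta_i)$. Start with a tuple $B$ attaining $\nu_L$, and with $I_0=[L]$. We modify $B_1,\dots,B_t$ in turn.

At step $i$, keep the other current matrices fixed and write $\Lambda_L(B)=\tr(G^*B_i)$. Then $\fro{G}\ge|\Lambda_L(B)|$. Apply Lemma \ref{lem:product} with parameter $\eta_i$ to the marginal $\omega$ of $G/\fro{G}$ on $I_{i-1}$. This gives a set $I_i\subseteq I_{i-1}$ and a product $\sigma$. Write $G^{I_i}=\fro{G}\,\omega_{I_i}^{1/2}V$ with $VV^*=\Id$, and redefine $B_i$ by $B_i^{I_i}=\sigma^{1/2}V$. The new $B_i$ has norm one and a product marginal on $I_i$. The new value of $\Lambda_L$ is
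\[
\fro{G}\tr\bigl(\omega_{I_i}^{1/2}\sigma^{1/2}\bigr)\ge\fro{G}\,e^{-2\eta_i|I_i|}\,.
\]

At the end, every $B_i$ has a product marginal on $I=I_t$. The choice of parameters gives $\eta_i|I_i|\le\eta|I|$ for all $i$, and $|I|\ge\theta'L$ with $\theta'>0$ independent of $L$. By \eqref{eq:doubling},
\[
\nu_L^2\,e^{-4t\eta|I|}\le\nu_1^{|I|}\lambda^{2L-|I|}\,,\qquad\text{so}\qquad
\frac{\lambda}{\nu_1}\le e^{4t\eta}\Bigl(\frac{\lambda^L}{\nu_L}\Bigr)^{2/(\theta'L)}\,.
\]
Let $L\to\infty$ and then $\eta\to0$.
\end{proof}

We next prove the moment bound. Let $h$ be a vector of $n$ polynomials, and let
\[
R_t:=\pE\bigl[h^{\otimes t}(h^{\otimes t})^\top\bigr]\,.
\]
Whenever $R_t$ is mentioned, $\pE$ is assumed to have degree at least $2t\deg h$, so $R_t$ is PSD. For $a\ge0$, let $\Pi_t(a)$ be the projection onto the eigenspaces of $R_t$ with eigenvalue greater than $n^{-at}$. Define
\[
\tau_t(a):=\fro{R_t(\Id-\Pi_t(a))}\,.
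\]
The following lemma assumes that $\nu(R_t)$ is much smaller than $\fro{R_t}$. It shows that if small eigenvalues carry much of the norm of $R_t$, then still smaller eigenvalues carry much of the norm of another moment matrix.

\begin{lemma}\label{lem:increment}
Let $0<\eps<1$, $0<\xi\le\eps/32$ and $\xi'=100\xi/\eps$. Let $L_0\ge6/\eps$ be a power of two, let $t\ge L_0$, and put $\phi(t)=tL_02^t$. Suppose that $n$ is sufficiently large in terms of these parameters, and that
\[
\fro{R_s}\le1\quad\text{for all }s\le\phi(t)\,,\qquad\nu(R_t)\le n^{-\eps t}\,.
\]
If $a\ge0$ and $\tau_t(a)\ge n^{-\xi t}$, then $\tau_L(a+\eps/2)\ge n^{-\xi'L}$ for some $L$ with $L_0\le L\le\phi(t)$.
\end{lemma}

\begin{proof}
Suppose that the conclusion fails. The first hypothesis implies
\begin{equation}\label{eq:ceiling}
\pE\,\tf[h]\le\fro{\tf}
\end{equation}
for every tensor $\tf$ whose number of legs is even and at most $2\phi(t)$. We construct a tensor that violates \eqref{eq:ceiling}.

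Let $U=R_t(\Id-\Pi_t(a))$, regarded as a tensor with $t$ left legs and $t$ right legs. Then
\[
\fro{U}\le1\,,\qquad U^2\preceq n^{-at}R_t\,,\qquad\pE\,U[h]=\tau_t(a)^2\ge n^{-2\xi t}\,.
\]
The left legs of $U^{\otimes L}$ form $t$ columns of $L$ legs each. For $j=0,1,\dots,j^*:=\lfloor\eps t/6\rfloor$, we build a tensor $\tf_j$ with the following properties, where $L=L_02^j$.
\begin{enumerate}
\item[(i)] There is a set $J$ of $j$ columns such that $\tf_j$ arises from $U^{\otimes L}$ by two operations. The legs in the columns of $J$ are contracted with a tensor $\tw$ satisfying $\fro{\tw}\le n^{jL/2}$. A matrix $O_i$ of operator norm at most one is applied to each column $i\notin J$.
\item[(ii)] We have $\fro{\tf_j}\le1$ and $\pE\,\tf_j[h]\ge n^{-\ell_jL}$, where $\ell_j=2\xi t-j\xi'/4$.
\end{enumerate}
The tensor $\tf_j$ has $(2t-j)L$ legs, so \eqref{eq:ceiling} applies to it. Since $j^*\ge\eps t/12$, we have $\ell_{j^*}<0$. Thus (ii) for $j=j^*$ is the desired contradiction.

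Take $\tf_0=U^{\otimes L_0}$. Property (ii) follows by repeated use of $\pE f^2\ge(\pE f)^2$. Now suppose that $\tf_j$ has been built and $j<j^*$.

\emph{Choosing a column.} Let $\Pi=\Pi_L(a+\eps/2)$ and $\Pi^\perp=\Id-\Pi$. Since $\fro{R_L}\le1$, we have $\fro{\Pi}\le n^{(a+\eps/2)L}$. Let $\tf^\circ$ be the result of applying $\Pi$ to every column of $\tf_j$ outside $J$. Put $B_i=O_i^\top\Pi O_i$ for $i\notin J$, and $B_i=\Id$ for $i\in J$. By (i) and Lemma \ref{lem:mult},
\begin{align*}
\fro{\tf^\circ}^2
&\le\fro{\tw}^2\,\tr\bigl((U^2)^{\otimes L}(B_1\otimes\dots\otimes B_t)\bigr)\\
&\le n^{jL}\cdot n^{-atL}\cdot n^{-\eps tL}\cdot n^{(a+\eps/2)tL}\cdot n^{jL/2}
=n^{(3j-\eps t)L/2}\le n^{-\eps tL/4}\,.
\end{align*}
By \eqref{eq:ceiling} and $\ell_j\le\eps t/16$, we get $\pE\,\tf^\circ[h]\le n^{-\eps tL/8}\le\frac12n^{-\ell_jL}$.

The difference $\tf_j-\tf^\circ$ telescopes into a sum over $i\notin J$. The $i$-th term applies $\Pi^\perp$ to column $i$, and $\Pi$ to the earlier columns outside $J$. One of these terms, say $\tf'$ with index $i$, satisfies
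\[
\fro{\tf'}\le1\,,\qquad\pE\,\tf'[h]\ge\frac{n^{-\ell_jL}}{2t}\,.
\]

\emph{Doubling along the column.} Unfold $\tf'$ into a matrix $G$ whose first index consists of the legs in column $i$. Then $G=\Pi^\perp G$ and $\tf'[h]=(h^{\otimes L})^\top Gz$, where $z=h^{\otimes(2t-j-1)L}$. Define
\[
C=(GG^\top)^{1/2}+n^{-L/2}\,\Pi^\perp\,,\qquad\tf_{j+1}=G^\top C^+G\,,
\]
where $C^+$ is the inverse of $C$ on the range of $\Pi^\perp$. We have $\fro{C}\le2$ and $\fro{C^+}\le n^L$.

The tensor $\tf_{j+1}$ consists of two copies of $\tf'$ joined along column $i$ through $C^+$. It therefore satisfies (i) for the set $J\cup\{i\}$, with a contracting tensor of norm at most $\fro{\tw}^2n^L\le n^{(j+1)L}$. Each singular value $s$ of $G$ contributes the eigenvalue $s^2/(s+n^{-L/2})\le s$ to $G^\top C^+G$. Hence $\fro{\tf_{j+1}}\le1$.

Finally, (F4) gives
\[
\bigl(\pE\,\tf'[h]\bigr)^2\le\tr(R_LC)\cdot\pE\,\tf_{j+1}[h]\,.
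\]
Since $C$ is supported on the range of $\Pi^\perp$, and the conclusion was assumed to fail,
\[
\tr(R_LC)\le\tau_L(a+\eps/2)\,\fro{C}\le2n^{-\xi'L}\,.
\]
Thus $\pE\,\tf_{j+1}[h]\ge n^{-2\ell_jL+\xi'L}/(8t^2)$, which is at least $n^{-2\ell_{j+1}L}$ for large $n$. This proves (ii).
\end{proof}

\begin{lemma}\label{lem:moments}
For every $0<\eps<1$ and $t_0\ge1$ there are $t_1\ge t_0$ and $n_0$ with the following property. If $n\ge n_0$ and $\nu(R_t)\le1$ for all $t\le t_1$, then $\fro{R_{t_0}}\le n^{\eps t_0}$.
\end{lemma}

\begin{proof}
Let $\delta_t=\fro{R_t}^{1/t}$. With $h'=h(x')$, we have $\fro{R_t}^2=\pE_2\langle h,h'\rangle^{2t}$. This sequence is log-convex by (F4) and equals $1$ at $t=0$. So $\delta_t$ is nondecreasing. Taking $B_i=\Id/\sqrt n$ in the definition of $\nu$ gives $\fro{R_t}\le\tr R_t\le n^{t/2}$, and hence $\delta_t\le\sqrt n$.

Fix $L_0$ and $\phi$ as in Lemma \ref{lem:increment}. Let $N=\lceil2/\eps\rceil$ and $\xi_0=(\eps/100)^{N+1}$. Put $s_0=\max(t_0,L_0)$, and let $s_{b+1}$ be the result of applying $\phi$ to $s_b$ a total of $N$ times. Set $t_1=s_{\lceil1/\xi_0\rceil}$.

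Suppose that $\delta_{t_0}>n^\eps$. By the pigeonhole principle, some $b<\lceil1/\xi_0\rceil$ has $\delta_{s_{b+1}}\le n^{\xi_0}\delta_{s_b}$. Divide $h$ by $\sqrt{\delta_{s_{b+1}}}$. For the rescaled vector,
\[
\fro{R_t}\le1\ \text{ and }\ \nu(R_t)\le n^{-\eps t}\quad\text{for }t\le s_{b+1}\,,\qquad
\tau_{s_b}(0)=\fro{R_{s_b}}\ge n^{-\xi_0s_b}\,.
\]
Apply Lemma \ref{lem:increment} $N$ times, starting from $t=s_b$, $a=0$ and $\xi=\xi_0$. The parameter $\xi$ never exceeds $\eps/100$, and all indices stay at most $s_{b+1}$. We obtain some $t$ and some $a\ge1$ with $\tau_t(a)\ge n^{-\eps t/100}$. But $R_t$ has $n^t$ eigenvalues, so $\tau_t(a)\le n^{t/2-at}\le n^{-t/2}$. This is a contradiction.
\end{proof}

The last lemma turns a certificate for a form into a certificate for its gradients.

\begin{lemma}\label{lem:gradient}
Fix $\gamma\ge0$ and $\eps>0$. If $\tnorm{\tT}\le1$ and $\tT(x)\sle n^\gamma$, then $\|\nabla_j\tT(x)\|^2\sle n^{2(\gamma+\eps)}$ for every $j$.
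\end{lemma}

\begin{proof}
The entries of $\tT$ lie in $[-1,1]$. So (F2) gives $\|\nabla_j\tT\|^2\sle n^{2\beta}$ with $\beta=m$. Whenever this holds for some $\beta$, the vector $n^{-\beta}\nabla_j\tT$ is bounded. Substituting it for $x_j$ in $\tT(x)\sle n^\gamma$ gives $\|\nabla_j\tT\|^2\sle n^{\beta+\gamma}$. Thus $\beta$ can be replaced by $(\beta+\gamma)/2$. A bounded number of repetitions gives $\beta\le\gamma+\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Evaluation at a tuple of unit vectors is a pseudo-expectation, so $\tnorm{\tT}\le\tnorm{\tT}_D$. The nuclear norm inequalities follow from the spectral ones by duality. It remains to prove the upper bound on $\tnorm{\tT}_D$.

We prove a weighted version. Let $\tnorm{\tT}\le1$, and let $A_1,\dots,A_{m-2}$ be real PSD matrices with $\fro{A_j^2}\le1$. Define
\[
\tT_A(x):=\tT(A_1x_1,\dots,A_{m-2}x_{m-2},x_{m-1},x_m)\,.
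\]
Then $\tnorm{\tT_A}\le1$. Call $\gamma\ge0$ \emph{admissible} if there are $D$ and $n_0$ such that $n^\gamma-\tT_A\in K_D$ for all $n\ge n_0$ and all such $\tT$ and $A$. By (F2), $\gamma=m$ is admissible. Let $\gamma^*$ be the infimum of the admissible exponents. We show that $\gamma^*=0$. The theorem then follows by taking $A_j=n^{-1/4}\,\Id$.

Fix $0<\eps<1$ and put $\kappa=n^{\gamma^*+2\eps}$. Throughout, $n$ and the degree of an arbitrary pseudo-expectation $\pE$ are sufficiently large in terms of $m$ and $\eps$.

\emph{Step 1: the gradients have bounded quadratic forms.} For $j\le m-2$, define the vector $g_j(x)$ by
\[
\kappa\,\langle g_j(x),v\rangle=\tT(A_1x_1,\dots,A_{j-1}x_{j-1},\,v,\,A_{j+1}x_{j+1},\dots,A_{m-2}x_{m-2},x_{m-1},x_m)\,.
\]
Then $\nabla_j\tT_A=\kappa A_jg_j$, and $g_j$ does not depend on $A_j$. The exponent $\gamma^*+\eps$ is admissible. So we may apply Lemma \ref{lem:gradient} to the form in which $A_j$ is replaced by $B^{1/2}$, and we obtain
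\begin{equation}\label{eq:quadratic}
0\sle g_j^\top Bg_j\sle1\qquad\text{for every real PSD }B\text{ with }\fro{B}\le1\,.
\end{equation}

\emph{Step 2: replacing variables by gradients.} Let $w^{(0)}=x$. For $j=1,\dots,m-2$, put $h_j=g_j(w^{(j-1)})$, and obtain $w^{(j)}$ from $w^{(j-1)}$ by replacing its $j$-th vector with $A_jh_j$. By induction, all vectors in $w^{(j)}$ are bounded and \eqref{eq:quadratic} holds for $h_j$. Indeed, (F1) transfers \eqref{eq:quadratic} to $h_j$, and the choice $B=A_j^2$ shows that $A_jh_j$ is bounded.

Let $v_j=\kappa^{-1}\pE\,\tT_A(w^{(j)})$. By (F4),
\begin{equation}\label{eq:chain}
v_{j-1}=\pE\langle x_j,A_jh_j\rangle\le\bigl(\pE\|A_jh_j\|^2\bigr)^{1/2}=v_j^{1/2}\,.
\end{equation}

If $B$ is complex PSD, then $h_j^\top Bh_j=h_j^\top(\operatorname{Re}B)h_j$, and $\operatorname{Re}B$ is PSD with no larger norm. Multiplying the inequalities \eqref{eq:quadratic} therefore shows that the moment matrices of $h_j$ satisfy $\nu(R_t)\le1$ up to any fixed order. Let $s\ge1/\eps$ be a fixed power of two, and let $t_0=2s(m-2)$. Lemma \ref{lem:moments} gives
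\begin{equation}\label{eq:overlap}
\pE_2\langle h_j,h_j'\rangle^{2t_0}\le n^{2\eps t_0}\,,\qquad j=1,\dots,m-2\,.
\end{equation}

\emph{Step 3: bounding the final value.} For $j\in\{m-1,m\}$, put
\[
\Sigma_j=\pE[x_jx_j^\top]+\tfrac1n\Id\,,\qquad h_j=\Sigma_j^{-1/4}x_j\,.
\]
Then $\tr\Sigma_j\le2$, and $\kappa v_{m-2}=\langle\tT',\tx\rangle$, where
\[
\tT'=\bigl(A_1^2\otimes\dots\otimes A_{m-2}^2\otimes\Sigma_{m-1}^{1/4}\otimes\Sigma_m^{1/4}\bigr)\tT\,,\qquad
\tx=\pE[h_1\otimes\dots\otimes h_m]\,.
\]
Use an eigenbasis of $A_j$ on leg $j$. Fixing the first $m-2$ indices of $\tT$ leaves a matrix $M$ of operator norm at most one. H\"older's inequality for Schatten norms gives $\fro{\Sigma_{m-1}^{1/4}M\Sigma_m^{1/4}}^2\le2$. Summing over the indices,
\[
\fro{\tT'}^2\le2\prod_{j\le m-2}\fro{A_j^2}^2\le2\,.
\]

To bound $\tx$, write $\zeta_j=\langle h_j,h_j'\rangle$ and $\zeta=\zeta_1\cdots\zeta_{m-2}$. Then $\fro{\tx}^2=\pE_2[\zeta\,\zeta_{m-1}\zeta_m]$. For $j\in\{m-1,m\}$ we have
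\[
\pE_2\zeta_j^2=\fro{\pE\,h_jh_j^\top}^2\le\pE\|x_j\|^2\le1\,,\qquad
\pE_2\zeta_j^4\le\bigl(\pE\|h_j\|^4\bigr)^2\le n^2\,.
\]
The arithmetic--geometric mean inequality for squares has a sum-of-squares proof \citep{hurwitz1891}. So \eqref{eq:overlap} gives $\pE_2\zeta^{4s}\le n^{2\eps t_0}$. Repeated use of (F4), together with $\pE_2\zeta_{m-1}^2\le1$ and $\pE_2\zeta_m^2\le1$, now yields
\[
\fro{\tx}^4\le\pE_2[\zeta^2\zeta_{m-1}^2]
\le\bigl(\pE_2[\zeta^{2s}\zeta_{m-1}^2]\bigr)^{1/s}
\le\bigl(\pE_2\zeta^{4s}\cdot\pE_2\zeta_{m-1}^4\bigr)^{1/(2s)}
\le n^{2\eps(m-2)+1/s}\le n^{2\eps m}\,.
\]
Therefore $\kappa v_{m-2}\le\sqrt2\,n^{\eps m/2}\le n^{\eps m}$.

\emph{Step 4: improving the exponent.} Let $\alpha=2^{-(m-2)}$. By \eqref{eq:chain},
\[
\pE\,\tT_A(x)=\kappa v_0\le\kappa\,v_{m-2}^{\alpha}\le\kappa^{1-\alpha}n^{\alpha\eps m}\,.
\]
This holds for every pseudo-expectation of a sufficiently large constant degree. By (F3), the exponent $(1-\alpha)(\gamma^*+2\eps)+\alpha\eps m$ is admissible. Letting $\eps\to0$ gives $\gamma^*\le(1-\alpha)\gamma^*$, so $\gamma^*=0$.
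\end{proof}

\subsection{Proof of Theorem \ref{thm:partition}}

\begin{proof}
We first derive a certificate that is homogeneous in two arguments. Let $\lambda=n^{(m-2)/4+\eps/2}$. We claim that every symmetric $\tT$ with $\tnorm{\tT}\le1$ satisfies
\begin{equation}\label{eq:homogeneous}
\tT(x)\sle\lambda\bigl(\|x_1\|^2+\|x_2\|^2\bigr)\,.
\end{equation}
Write $\tT(x)=x_1^\top Mx_2$, where $M$ is a symmetric matrix of polynomials in $x_3,\dots,x_m$. Let $\lambda_0=\lambda n^{-\eps/4}$. By Theorem \ref{thm:main} and Lemma \ref{lem:gradient}, the vector $Mx_2/\lambda_0$ is bounded. Fix an integer $s\ge2/\eps$. Substituting for $x_2$ a total of $s$ times, starting from each coordinate vector, gives $\fro{M^s}^2\sle n\lambda_0^{2s}\le\lambda^{2s}$.

The polynomials $1\mp z+z^{2s}$ are nonnegative on $\R$, so they are sums of squares. Evaluating them at $M/\lambda$ shows that, for $v=x_1+x_2$ and for $v=x_1-x_2$,
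\[
\pm\lambda^{-1}v^\top Mv\sle\|v\|^2+\lambda^{-2s}\|M^sv\|^2\sle\|v\|^2+\lambda^{-2s}\fro{M^s}^2\|v\|^2\sle2\|v\|^2\,.
\]
The polarization identity gives \eqref{eq:homogeneous}.

Next we split the noise. Expand $\te=(P+P^\perp)^{\otimes m}\te$. Let $\te_0$ be the sum of the terms with at most one factor $P^\perp$, and let $\te_1=\te-\te_0$. The tensor $\te_0$ is the sum of $m$ leg permutations of $(\Id\otimes P^{\otimes(m-1)})\te$, minus $(m-1)P^{\otimes m}\te$. Since $P$ does not increase the $L_\infty$ norm, \eqref{eq:noise} gives
\begin{equation}\label{eq:E0}
\tnorm{\te_0}_\infty\le\frac{p-q}{4}\,.
\end{equation}
Group the terms of $\te_1$ by the positions $j<j'$ of their first two factors $P^\perp$. Each group is $\te$ evaluated at $P^\perp x_j$, $P^\perp x_{j'}$ and $m-2$ further bounded vectors. By \eqref{eq:homogeneous},
\[
\te_1(x)\sle m\lambda\,\tnorm{\te}\sum_{j=1}^m\|P^\perp x_j\|^2\,.
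\]
Let $\tw=k^{-m/2}\ty^*$, which is a sum of $m$-th powers of orthonormal vectors. Then $\|\nabla_j\tw\|^2\sle\prod_{i\ne j}\|x_i\|^2\sle1$. Hence
\[
2\tw(x)=2\langle Px_j,\nabla_j\tw\rangle\sle\|Px_j\|^2+1\sle2-\|P^\perp x_j\|^2\,.
\]
Combining the last two displays,
\begin{equation}\label{eq:E1}
\te_1(x)\sle2m^2\lambda\,\tnorm{\te}\,\bigl(1-\tw(x)\bigr)\,.
\end{equation}
Let $D$ be the degree bound for this certificate.

The tensor $\ty^*$ is feasible for \eqref{eq:program}, because $\tnorm{\ty^*}_{*,D}\le\tnorm{\ty^*}_*\le rk^{m/2}$. Let $\ty\ne\ty^*$ be feasible. The last two constraints imply
\[
\Delta:=\langle\ty^*,\ty^*-\ty\rangle=\tfrac12\tnorm{\ty^*-\ty}_1>0\,.
\]
By the first constraint, $\ty=rk^{m/2}\,\pE[x_1\otimes\dots\otimes x_m]$ for some pseudo-expectation of degree $D$. Hence $\Delta=rk^m\,\pE[1-\tw(x)]$. From \eqref{eq:E1} and \eqref{eq:noise}, for large $n$,
\[
\langle\te_1,\ty\rangle\le2m^2\lambda\,\tnorm{\te}\,k^{-m/2}\Delta\le2m^2n^{-\eps/2}(p-q)\Delta\le\tfrac14(p-q)\Delta\,.
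\]
Also $\langle\te_1,\ty^*\rangle=0$. Together with \eqref{eq:E0}, this gives
\[
\langle\ta,\ty^*-\ty\rangle=(p-q)\Delta+\langle\te_0,\ty^*-\ty\rangle-\langle\te_1,\ty\rangle\ge\bigl(1-\tfrac12-\tfrac14\bigr)(p-q)\Delta>0\,.\qedhere
\]
\end{proof}

\section{Concluding Remarks}

We showed that sum-of-squares relaxations approximate the spectral and nuclear norms of every tensor as well as they approximate the spectral norm of a random one, up to a factor $n^\eps$. For the spectral norm this determines the best polynomial-time exponent, assuming the hypergraphic planted clique conjecture. It also gives an efficient form of the nuclear norm program for exact partitioning.

Two limitations remain. First, the degree $D$ produced by Lemma \ref{lem:moments} is a tower-type function of $1/\eps$, so the algorithm is not practical as analyzed. Second, Theorem \ref{thm:main} estimates the value of the spectral norm, but our proof does not efficiently produce vectors that attain the estimate, since Lemma \ref{lem:mult} passes through arbitrarily large tensor powers. A moderate bound on $D$ and a polynomial-time rounding procedure with the same ratio are natural next goals.

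\begin{thebibliography}{99}\small

\bibitem[Alicki and Fannes(2004)]{alicki2004}
R.~Alicki and M.~Fannes. Continuity of quantum conditional information. \emph{Journal of Physics A}, 37, 2004.

\bibitem[Barak and Moitra(2016)]{barak2016}
B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In \emph{COLT}, 2016.

\bibitem[Bhattiprolu et~al.(2017a)]{bhattiprolu2017}
V.~Bhattiprolu, M.~Ghosh, V.~Guruswami, E.~Lee, and M.~Tulsiani. Weak decoupling, polynomial folds, and approximate optimization over the sphere. In \emph{FOCS}, 2017. arXiv:1611.05998.

\bibitem[Bhattiprolu et~al.(2017b)]{bgl2017}
V.~Bhattiprolu, V.~Guruswami, and E.~Lee. Sum-of-squares certificates for maxima of random tensors on the sphere. In \emph{APPROX/RANDOM}, 2017.

\bibitem[Brand\~ao and Harrow(2016)]{brandao2016}
F.~G. S.~L. Brand\~ao and A.~W. Harrow. Product-state approximations to quantum states. \emph{Communications in Mathematical Physics}, 342, 2016.

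\bibitem[Chen and Xu(2016)]{chen2016}
Y.~Chen and J.~Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Friedland and Lim(2018)]{friedland2018}
S.~Friedland and L.-H. Lim. Nuclear norm of higher-order tensors. \emph{Mathematics of Computation}, 87, 2018.

\bibitem[Fr\"ohlich et~al.(1978)]{frohlich1978}
J.~Fr\"ohlich, R.~Israel, E.~H. Lieb, and B.~Simon. Phase transitions and reflection positivity. I. \emph{Communications in Mathematical Physics}, 62, 1978.

\bibitem[Gr\"otschel et~al.(1988)]{gls1988}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Hastings(2009)]{hastings2009}
M.~B. Hastings. Superadditivity of communication capacity using entangled inputs. \emph{Nature Physics}, 5, 2009.

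\bibitem[Hayden and Winter(2008)]{hayden2008}
P.~Hayden and A.~Winter. Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$. \emph{Communications in Mathematical Physics}, 284, 2008.

\bibitem[He et~al.(2010)]{he2010}
S.~He, Z.~Li, and S.~Zhang. Approximation algorithms for homogeneous polynomial optimization with quadratic constraints. \emph{Mathematical Programming}, 125, 2010.

\bibitem[He et~al.(2023)]{he2023}
S.~He, H.~Hu, B.~Jiang, and Z.~Li. Approximating tensor norms via sphere covering: bridging the gap between primal and dual. \emph{SIAM Journal on Optimization}, 33, 2023.

\bibitem[Hillar and Lim(2013)]{hillar2013}
C.~J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. \emph{Journal of the ACM}, 60, 2013.

\bibitem[Hopkins and Tiegel(2026)]{hopkins2026}
S.~B. Hopkins and S.~Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303, 2026.

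\bibitem[Hopkins et~al.(2015)]{hopkins2015}
S.~B. Hopkins, J.~Shi, and D.~Steurer. Tensor principal component analysis via sum-of-squares proofs. In \emph{COLT}, 2015.

\bibitem[Hopkins et~al.(2017)]{hopkins2017}
S.~B. Hopkins, P.~K. Kothari, A.~Potechin, P.~Raghavendra, T.~Schramm, and D.~Steurer. The power of sum-of-squares for detecting hidden structures. In \emph{FOCS}, 2017.

\bibitem[Hsieh et~al.(2024)]{hsieh2024}
J.-T. Hsieh, P.~K. Kothari, L.~Pesenti, and L.~Trevisan. New SDP roundings and certifiable approximation for cubic optimization. In \emph{SODA}, 2024.

\bibitem[Hurwitz(1891)]{hurwitz1891}
A.~Hurwitz. \"Uber den Vergleich des arithmetischen und des geometrischen Mittels. \emph{Journal f\"ur die reine und angewandte Mathematik}, 108, 1891.

\bibitem[Ke and Honorio(2020)]{ke2020}
C.~Ke and J.~Honorio. Exact partitioning of high-order planted models with a tensor nuclear norm constraint. arXiv preprint, 2020.

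\bibitem[Luo and Zhang(2022)]{luo2022}
Y.~Luo and A.~R. Zhang. Tensor clustering with planted structures: statistical optimality and computational limits. \emph{Annals of Statistics}, 50, 2022.

\bibitem[Montanaro(2013)]{montanaro2013}
A.~Montanaro. Weak multiplicativity for random quantum channels. \emph{Communications in Mathematical Physics}, 319, 2013.

\bibitem[Potechin and Steurer(2017)]{potechin2017}
A.~Potechin and D.~Steurer. Exact tensor completion with sum-of-squares. In \emph{COLT}, 2017.

\bibitem[Raghavendra and Tan(2012)]{raghavendra2012}
P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem[So(2011)]{so2011}
A.~M.-C. So. Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems. \emph{Mathematical Programming}, 129, 2011.

\bibitem[Tang et~al.(2026)]{tang2026}
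R.~Tang, Y.~Han, and A.~R. Zhang. From reverse detection--estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966, 2026.

\bibitem[Wilde(2017)]{wilde2017}
M.~M. Wilde. \emph{Quantum Information Theory}. Cambridge University Press, second edition, 2017.

\bibitem[Yuan and Zhang(2017)]{yuan2017}
M.~Yuan and C.-H. Zhang. Incoherent tensor norms and their applications in higher order tensor completion. \emph{IEEE Transactions on Information Theory}, 63, 2017.

\bibitem[Zhang and Xia(2018)]{zhang2018}
A.~Zhang and D.~Xia. Tensor SVD: statistical and computational limits. \emph{IEEE Transactions on Information Theory}, 64, 2018.

\end{thebibliography}

\end{document}
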